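# Optimal Gradient Checkpoint Search without Unrolling the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient checkpointing reduces training memory by storing a few tensors, the Gradient Checkpoints (GCs), and recomputing the segments between them. Its memory cost is the total size of the GCs plus the size of the largest segment. Feng and Huang minimize this cost on arbitrary computation graphs, working on the unrolled graph. Networks, however, are written as short programs that repeat and nest modules, and the unrolled graph can be exponentially larger than the program. We ask whether the search can be run on the program itself. For any fixed number of stages, each repeating an arbitrary cell, we find optimal GCs in time polynomial in the cell sizes and the *logarithm* of the depth. With an unbounded number of stages the problem is NP-complete. With nested modules it is PSPACE-complete, even for a linear network whose tensors have two sizes differing by one. Nevertheless, GCs within a factor $1+\varepsilon$ of optimal can always be found in time polynomial in the program length and $1/\varepsilon$.

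## 1. Introduction

Backpropagation normally keeps every intermediate tensor until the backward pass reaches it. Gradient checkpointing [3] keeps only a subset and recomputes the others one segment at a time. Feng and Huang [6] find the best subset, first for Linear Computation Graphs (LCGs) and then for Arbitrary Computation Graphs (ACGs). Their solver recurses over a division tree whose nodes are Linear, Branch and Complicate Independent Segments (IS).

The division trees of real networks are very repetitive. One stage of ResNet152 consists of 36 residual blocks, and networks from architecture search repeat a few cells. A model definition states each module once and says how often it is called. The solver reads every copy, and its time bound is cubic in the number of repetitions.

**Can optimal GCs be found in time polynomial in the length of the model definition?** Solving each distinct subtree once is not enough. Segments cross module boundaries, so an optimal solution may treat copies of the same module differently.

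We show that the answer depends on how the modules are repeated (Table 1). The exact algorithm leads to an integer program with nonconvex constraints, whose tangent planes turn out to be valid at integer points. The hardness results hold already for LCGs. Branch and Complicate segments add no difficulty.

## 2. Related Work

For identical layers, checkpoints can be placed by formula [3, 7]. For general sizes, the solver of [6] takes $O(|V|^2|E|+|V|^3\log|V|)$ time. Hong et al. [9] give an $O(|V|^3)$ algorithm for LCGs, where the objective is the weighted vertex integrity [4] of a path. Other recomputation planners [10, 12] also take the explicit graph as input.

The closest work in motivation is Rockmate [20], which minimizes time under a memory budget. It detects identical blocks and solves each once, but its dynamic program over the sequence of blocks treats all copies separately. To our knowledge, the complexity of GC search in terms of the program length has not been studied.

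Succinct inputs are known to make other graph and string problems hard [13, 15], and some of these remain approximable [17]. We borrow several tools:

- Walks with few repeated cycles are standard in the study of Parikh images [11].
- Cutting planes in fixed dimension, including cuts at integer points, come from [14, 2].
- Encoding assignments by residues goes back to [19], and the hardness of minimizing sums of ceilings of linear functions appears in [5].
- Evaluating a formula by a monotone path is in the spirit of [1].

| Approach | Input | Result |
|---|---|---|
| Feng and Huang [6] | unrolled ACG | optimal, polynomial in the unrolled size |
| Hong et al. [9] | unrolled LCG | optimal, cubic in the unrolled size |
| Theorem 1 | ACG, fixed number of stages | optimal, polynomial in the description |
| Theorem 2 | any number of stages | NP-complete |
| Theorem 3 | nested modules | PSPACE-complete |
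| Theorem 4 | ACG, nested modules | factor $1+\varepsilon$, polynomial in the description and $1/\varepsilon$ |

*Table 1. GC search under the same objective for different inputs.*

## 3. Overview

A computation graph is an acyclic directed graph with one source and one sink, called the target. The other vertices are *inner*. Each vertex $v$ has a positive integer size $l(v)$, and $l$ extends additively to sets.

**Definition 1 (Plan).** A *segment* is a connected set of inner vertices, ignoring edge directions, with exactly one in-neighbor and one out-neighbor outside it. A *plan* is a set $S$ of inner vertices, the GCs, such that every component $K$ of the remaining inner vertices is a segment. The optimal cost is

$$\mathrm{OPT}=\min_S\Big(l(S)+\max_K l(K)\Big).\tag{1}$$

This is the objective of [6], with parallel branches counted separately as in their division of a Branch IS. The source and target are always stored, and we omit their constant cost.

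**Definition 2 (Program).** A *program* is a list of modules. The *body* of a module is a computation graph whose edges are operations or calls to earlier modules. Unrolling replaces each call by a copy of the called module, whose terminals become the endpoints of the edge. The network is the unrolling of the last module.

**Definition 3 (Stages).** A *$k$-stage network* $H_1^{L_1}\cdots H_k^{L_k}$ is given by explicit computation graphs $H_i$, its cells, and repetition counts $L_i$. The copies are joined in series, and each shared vertex has the size of the target of the earlier copy.

All numbers are written in binary. A stem or another irregular part is a stage with $L_i=1$. By repeated doubling, a staged network has a program of polynomial length. The decision problem asks whether $\mathrm{OPT}\le B$.

**Theorem 1.** *For every fixed $k$, an optimal plan of a $k$-stage network can be found in polynomial time.*

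**Theorem 2.** *When $k$ is part of the input, the decision problem is NP-complete. It is NP-hard even if every cell is a single operation.*

**Theorem 3.** *For programs, the decision problem is PSPACE-complete. It is PSPACE-hard even for LCGs with all sizes in $\{U,U+1\}$, where $U$ is part of the input.*

**Theorem 4.** *For every program, a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time polynomial in the input length and $1/\varepsilon$.*

Plans are returned in compact form: through arithmetic progressions of positions in Theorem 1, and as a program with marked vertices in Theorem 4.

Section 4 gives the algorithms and hardness proofs for linear networks. Section 5 extends the algorithms to ACGs and completes the four proofs. Section 6 concludes.

## 4. Linear Computation Graph (LCG)

We slightly generalize LCGs so that Section 5 can reuse the algorithms.

**Definition 4 (Chain).** A *chain* consists of vertices $v_0,\dots,v_n$, called *joints*, with a *block* of nonnegative integer size between consecutive joints. For $i<j$, the *gap* of the hop $(v_i,v_j)$ is the total size strictly between its ends. The hop is *allowed under $C$* if $j=i+1$ or its gap is at most $C$. Let $F(C)$ be the least total size of the inner joints visited by a sequence of allowed hops from $v_0$ to $v_n$.

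An LCG is a chain with blocks of size zero. Its allowed hops form the Accessibility Graph of [6], and $\mathrm{OPT}=\min_C(C+F(C))$.

### 4.1 Case (1): A Fixed Number of Stages

In a $k$-stage chain, each stage repeats an explicit period of the form block, joint, …, block, joint.

Consider one stage, with $L$ periods, each having $b$ joints and total size $W$. Write $(t,j)$ for joint $j$ of period $t$, where $0\le t<L$. Write $C=qW+r$ with $0\le r<W$.

A hop from $(t,j)$ to a later joint $(t',j')$ has gap $(t'-t)W+d_{jj'}$, for a constant $d_{jj'}\in[-W,W)$. Call $t'-t$ its *advance*. Extend the stage periodically and form a digraph $\mathcal A$ on $\{1,\dots,b\}$. It has an arc $j\to j'$ whenever some such hop is allowed, and the arc costs the size of joint $j'$.

The largest allowed advance along an arc is $q+\delta_{jj'}$ for a *label* $\delta_{jj'}\in\{-1,0,1\}$. Indeed, for $q\ge1$ all arcs exist and $\delta_{jj'}=\lfloor(r-d_{jj'})/W\rfloor$. For $q=0$ every allowed advance is 0 or 1. The labeled digraph depends only on whether $q=0$ and on which of $O(b^2)$ intervals contains $r$.

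**Lemma 1.** *Let $(t,j)$ be no later than $(t',j')$, and let each hop pay for the joint it reaches. The cheapest sequence of allowed hops between them costs the same as the cheapest walk from $j$ to $j'$ in $\mathcal A$ whose length $m$ and label sum $E$ satisfy*

$$mq+E\ge t'-t.\tag{2}$$

*Proof.* A sequence of hops gives such a walk. Conversely, suppose the joints differ, and follow the walk with maximal advances. By (2), some hop reaches or passes $(t',j')$. End the first such hop at $(t',j')$ and discard the rest. The shortened hop is allowed, and the last arc of the walk has already paid for $j'$. ∎

A *template* is a walk $\omega_0$ from $j$ to $j'$ with two closed walks $\omega_1,\omega_2$, possibly empty, attached at vertices of $\omega_0$. Repeating these $x_1$ and $x_2$ times gives a walk whose length, label sum and cost are affine in $x_1,x_2$.

**Lemma 2.** *In polynomial time one can list templates such that every walk from $j$ to $j'$ is matched, in length and label sum and at no greater cost, by a walk obtained from a listed template.*

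*Proof.* Mark the first visit of the walk to each vertex. Between consecutive marks, and after the last, remove simple cycles until none remains. The resulting base walk has length at most $b^2$ and visits the same vertices. Thus the removed cycles can be reinserted with any multiplicities.

The *type* of a walk is its pair (length, label sum). Simple cycles have at most $3b^2$ types. Keep only the cheapest removed cycle of each type. Among multiplicity vectors giving the original total type, choose one of least cost, breaking ties lexicographically.

Any three cycle types satisfy a nontrivial integer relation with coefficients of absolute value at most $2b^2$. To obtain it, use their $2\times2$ minors, or their lengths if all three are parallel. If three multiplicities were at least $2b^2$, adding or subtracting this relation would improve our choice.

So all but two types have multiplicity below $2b^2$. Inserting these into the base walk gives $\omega_0$, of length at most $7b^5$. It suffices to enumerate the two attachment vertices and the types of $\omega_0,\omega_1,\omega_2$. For each choice, find the cheapest walks by dynamic programming over the current vertex, length, label sum and attachment vertices seen. ∎

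Only a few variables remain, but (2) is not convex. Quadratic Diophantine problems can be NP-hard with just two variables [16]. The following lemma applies because our additive term is small.

**Lemma 3.** *Fix $d$. Let $P\subset\mathbb R^d$ be a rational polytope, and consider constraints*

$$m(z)\,q(z)+\rho(z)\ge D.$$

*In each, $D$ is an integer and $m,q,\rho$ are affine functions with integer coefficients such that $m,q\ge0$ and $0\le\rho\le m+q$ on $P$. In polynomial time one can find an integer point of $P$ satisfying all the constraints, or report that none exists.*

*Proof.* We first separate an infeasible integer point $z_0\in P$ from all feasible integer points. Take a violated constraint, with values $m_0,q_0,\rho_0$ at $z_0$. Every feasible point satisfies

$$(m+1)(q+1)\ge mq+\rho+1>D.\tag{3}$$

Suppose $(m_0+1)(q_0+1)\le D$. By (3), the AM–GM inequality and integrality, feasible integer points satisfy

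$$(q_0+1)(m+1)+(m_0+1)(q+1)\ge2(m_0+1)(q_0+1)+1,$$

and $z_0$ does not.

Otherwise $m_0q_0+m_0+q_0\ge D$. Use the tangent inequality

$$m_0q_0+q_0(m-m_0)+m_0(q-q_0)+\rho\ge D,\tag{4}$$

which $z_0$ violates. For a feasible integer point there are three cases.

- If $(m-m_0)(q-q_0)\le0$, the left side of (4) is at least $mq+\rho\ge D$.
- If both differences are positive, it is at least $m_0q_0+q_0+m_0\ge D$.
- If both are negative, (3) gives $m_0q_0>D$. This is impossible because $z_0$ violates the constraint.

Thus (4) is valid.

We now use two classical facts. First, for fixed $d$ there are a constant $\gamma$ and a polynomial algorithm that, given a rational polytope, returns either an integer point in it or a nonzero integer linear form varying by at most $\gamma$ on it [14; 18, §18.4]. Second, a halfspace containing the centroid of a convex body contains at least a third of its volume [8].

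If $P$ is empty, stop. If $P$ is full-dimensional, compute its centroid $o$ and apply the first fact to $(o+P)/2$. If a linear form is returned, or if $P$ is not full-dimensional, the integer points of $P$ lie on at most $2\gamma+1$ hyperplanes. Parametrize the integer points of each and recurse in dimension $d-1$.

Otherwise we obtain an integer point $z_0=(o+y)/2$ with $y\in P$. If it is infeasible, add its cut to $P$ and repeat. Since $z_0$ is the centroid of $(y+P)/2\subseteq P$, the cut removes at least a $2^{-d}/3$ fraction of the volume.

All cuts come from integer points of the initial polytope, so their encoding lengths have a common polynomial bound. The volume is therefore zero or at least $2^{-\mathrm{poly}}$, and each call makes polynomially many cuts. The recursion has constant size. ∎

**Algorithm 1: $k$-Stage Chain Solver**

**Input:** a $k$-stage chain and a bounded integer interval $I$.
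**Output:** $\min_{C\in I}(C+F(C))$ and the selected joints.

1. Enumerate the stages that contain a selected joint, counting $v_n$ as selected. For each such stage, enumerate:
   - whether $q=0$, and the interval containing $r$;
   - the indices $j,j'$ of its first and last selected joints, and a template;
   - whether the hop entering it joins consecutive joints or has gap at most $C$;
   - a shift $h\in\{0,1,2\}$.
2. For each choice, solve the integer program below by Lemma 3 and binary search on the objective.
3. Return the best solution.

**Proposition 1.** *Algorithm 1 is correct and runs in polynomial time for fixed $k$.*

*Proof.* There are polynomially many choices. The variables are $C$ and, for each used stage, $q,t,t',x_1,x_2$, where $(t,j)$ and $(t',j')$ are its first and last selected joints. There are at most $5k+1$ variables.

The objective is affine. The following conditions are linear: $C\in I$; the chosen ranges of $q$ and $C-qW$; the order and range of the two joints; the conditions on entering hops; ending at $v_n$; and $0\le x_1,x_2\le n$. By Lemmas 1 and 2, these conditions together with (2) describe the optimum.

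Constraint (2) is linear if $q=0$. Otherwise put $\bar q=q-1$ and rewrite it as

$$m\bar q+\rho\ge L-1,\qquad \rho=(E+m)+t+(L-1-t').$$

The hop entering the stage skips $t$ full periods, so $t\le q$. Likewise $L-1-t'\le q$. Since $|E|\le m$, we have $0\le\rho\le2(m+\bar q)+2$. Hence some $h\in\{0,1,2\}$ satisfies

$$(m+h)(\bar q+h)\le m\bar q+\rho<(m+h+1)(\bar q+h+1).$$

Set $m'=m+h$, $q'=\bar q+h$ and $\rho'=\rho-h(m+\bar q)-h^2$. The last display becomes the linear condition $0\le\rho'\le m'+q'$, which we add. Constraint (2) becomes $m'q'+\rho'\ge L-1$, so Lemma 3 applies.

Finally, each position on a repeated closed walk yields an arithmetic progression of joints. Truncating these as in Lemma 1 gives the output. ∎

### 4.2 Case (2): Many Stages

**Proposition 2.** *The decision problem is NP-hard for staged LCGs whose cells are single operations.*

*Proof.* Temporarily allow size zero. Take $J$ runs of unit tensors, of lengths $L_i-1$, separated by tensors of size zero. Writing $q=C+1$, the optimum is

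$$\mathrm{OPT}_0=\min_{q\ge1}\Big(q+\sum_i\lceil L_i/q\rceil\Big)-J-1.\tag{5}$$

We reduce from 3SAT. Assign the first primes to the variables, and let $Y$ be their product. An integer $y$ makes a variable true when its prime divides $y$. Each clause forbids polynomially many residues modulo the product of its primes. This gives a list of $K\ge1$ forbidden pairs $(a,p)$, with $0\le a<p$ and $p\mid Y$. Let $\mathrm{bad}(y)$ count the pairs with $y\equiv a\pmod p$. The formula is satisfiable exactly when $\mathrm{bad}(y)=0$ for some $y$.

Let $Q=3KY^2$. For each pair $(a,p)$, take the list $0,\dots,p-1$ and replace $a$ by $a+1$. For each entry $r$, create a run with

$$P=pK,\qquad R=K(2Q+r),\qquad L=\left\lfloor\frac{(R-1)^2}{4P}\right\rfloor+1.$$

Since $PL>(R-1)^2/4\ge q(R-1-q)$, the integer $P\lceil L/q\rceil$ is at least $R-q$. Therefore, for all $q\ge1$,

$$\lceil L/q\rceil\ge\lceil(R-q)/P\rceil.\tag{6}$$

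Equality holds if $|q-R/2|\le KY$, because then

$$q(R-q)-PL\ge(2R-1)/4-K^2Y^2-P\ge0.$$

Write $q=Ky+x$ with $0\le x<K$. The right side of (6) equals $\lceil(2Q-y+r)/p\rceil$. For every integer $u$,

$$\sum_{r=0}^{p-1}\lceil(u+r)/p\rceil=u+p-1.$$

With $u=2Q-y$, replacing $a$ by $a+1$ adds one exactly when $y\equiv a\pmod p$. Summing over the pairs, and using $J=\sum p$, gives

$$q+\sum_i\lceil L_i/q\rceil\ge2KQ+J-K+x+\mathrm{bad}(y).$$

This is an equality at $q=K(Q+y_0)$ for every $0\le y_0<Y$. Thus, with $B=2KQ-K-1$, we have $\mathrm{OPT}_0=B$ for satisfiable formulas and $\mathrm{OPT}_0\ge B+1$ otherwise.

Finally, replace the sizes $0,1$ by $1,J$. The new optimum lies between $J\cdot\mathrm{OPT}_0$ and $J\cdot\mathrm{OPT}_0+J-1$. It is below $J(B+1)$ exactly when the formula is satisfiable. ∎

### 4.3 Case (3): Nested Modules

We reduce from the truth of a quantified formula $Q_1z_1\cdots Q_\nu z_\nu\,\varphi$, with $\varphi$ in conjunctive normal form, which is PSPACE-complete [19].

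Let $X=2^\nu$. Identify assignments with $0,\dots,X-1$, taking $z_1$ as the most significant bit. A *row* is a 0/1 function on assignments. For a list of rows $\mathcal R=(R_1,\dots,R_T)$ and an interval $I$, define

$$\mathrm{val}(\mathcal R,I)=\min\Big\{\sum_tR_t(x_t):\ x_1\le\dots\le x_T,\ x_t\in I\Big\}.$$

Let $\mathcal R_\nu$ have one row per clause, equal to 1 where the clause is false, and put $V_\nu=0$. Let $Z_i$ be the row equal to the bit $z_i$, and let $\bar Z_i=1-Z_i$. With exponents denoting repetition, define

$$\begin{aligned}
Q_i=\forall:&\quad \mathcal R_{i-1}=\mathcal R_i\,Z_i^{\lambda}\,\bar Z_i^{\lambda}\,\mathcal R_i,&&\lambda=2V_i+1,&&V_{i-1}=2V_i,\\
Q_i=\exists:&\quad \mathcal R_{i-1}=\bar Z_i^{\lambda}\,\mathcal R_i\,Z_i^{\lambda},&&\lambda=V_i+1,&&V_{i-1}=2V_i+1.
\end{aligned}$$

**Lemma 4.** *For $\alpha\in\{0,1\}^i$, let $I_\alpha$ be the interval of assignments extending $\alpha$. Then $\mathrm{val}(\mathcal R_i,I_\alpha)\ge V_i$, with equality exactly when the quantified formula remaining after $\alpha$ is true.*

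*Proof.* This is clear for $i=\nu$. To pass from $i$ to $i-1$, fix $\alpha\in\{0,1\}^{i-1}$. We may assume $x_t$ is constant on each group of $\lambda$ identical rows, by moving the group to its cheapest chosen position.

For $\forall$, a sequence that pays on either group costs at least $\lambda>V_{i-1}$. A sequence that does not has its first copy of $\mathcal R_i$ in $I_{\alpha0}$ and its second in $I_{\alpha1}$. Any two such subsequences can be joined for free. The value is thus at least $2V_i$, with equality exactly when both subformulas are true.

For $\exists$, placing the groups in different halves costs at least $2\lambda>V_{i-1}$. Placing them in the same half costs $\lambda$ and confines $\mathcal R_i$ to that half. Either half is available in full. The value is thus at least $\lambda+V_i$, with equality exactly when one subformula is true. ∎

**Proposition 3.** *The decision problem is PSPACE-hard for LCG programs with sizes in $\{U,U+1\}$.*

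*Proof.* Let $V=V_0$, and let $T$ be the length of $\mathcal R_0$. Both have polynomially many bits. Put

$$N=T+X(V+6X+2),\qquad U=N+X+V+1,$$
$$n=N^2-X+1,\qquad B=(2N-2)U+N+X+V.$$

Append $X+1$ all-one rows to $\mathcal R_0$, then all-zero rows until there are $N-1$ rows. In the LCG $v_0,\dots,v_n$, give $v_{tN-x}$ size $U+R_t(x)$ for $1\le t<N$ and $0\le x<X$. All other vertices have size $U+1$.

Every row is zero or the indicator of a subcube, so its word of sizes is built with $O(\nu)$ concatenations. Repetitions and padding are built by doubling. The recursion for $\mathcal R_i$ then yields a program of polynomial length.

Consider a plan with $a$ hops, the longest spanning $h$ edges. Then $ah\ge n>N(N-1)$, so $a+h\ge2N$. The cost is at least $(a+h-2)U$. A plan of cost at most $B$ therefore has

$$a=N-j,\qquad h=N+j,\qquad j^2\le X-1.$$

Its $t$-th GC is $v_{th-x_t}$, where $0=x_0\le x_1\le\dots\le x_a=X-1-j^2$.

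*Suppose $j\ne0$.* For $2X\le t\le V+6X$ we have $X\le|tj-x_t|\le N-X$. Since $th-x_t\equiv tj-x_t\pmod N$, these $V+4X+1$ GCs lie outside all rows and have size $U+1$. The longest segment has $h-1<2N$ vertices, of which at most $2X$ have size $U$. As $j>-X$, the cost is at least

$$(2N-2)U+(V+4X+1)+(N+j-1-2X)>B.$$

*Suppose $j=0$.* The GCs have total size

$$(N-1)U+X+1+\sum_{t\le T}R_t(x_t).$$

The sequence $x_t$ increases at most $X-1$ times. Hence one of the $X$ hops between the all-one rows spans $N$ edges. Its segment has size $(N-1)(U+1)$, and no segment is larger. The cost is exactly

$$B-V+\sum_{t\le T}R_t(x_t).$$

Every nondecreasing sequence $x_1,\dots,x_T$ in $[0,X-1]$ extends to such a plan. By Lemma 4, $\mathrm{OPT}\le B$ exactly when the formula is true. ∎

### 4.4 Approximation for Nested Modules

Let a chain be given by $\mu$ modules, each either a block or a series composition $M'\,v\,M''$ at a joint $v$. Assume that $1/\varepsilon$ is an integer.

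**Proposition 4.** *Given $C>0$, one can select joints of total size at most $F(C)$ whose hops are allowed under $(1+\varepsilon)C$. The time is polynomial in the input length and $1/\varepsilon$.*

*Proof.* Put $\theta=\varepsilon C/(4\mu)$ and $\Lambda=4\mu(1+1/\varepsilon)$. A joint or module of size $w$ gets rounded size $\lceil w/\theta\rceil$. For a single block, cap this value at $\Lambda$.

In the derivation tree, the stretch inside a hop splits into maximal module occurrences alternating with single joints. These pieces hang from the two root paths to the ends of the hop, so there are at most $4\mu$ of them. *Accept* the hop if their rounded sizes sum to at most $\Lambda$.

A hop allowed under $C$ is accepted, since it covers a single block or has rounded size at most $C/\theta+4\mu=\Lambda$. Conversely, consider an accepted hop over several blocks. None of its pieces was reduced by the cap, because an adjacent joint would bring the sum above $\Lambda$. Its gap is therefore at most $\theta\Lambda=(1+\varepsilon)C$.

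For $0\le a,b\le\Lambda$, let $T_M(a,b)$ be the least size of a nonempty set of joints of $M$ such that:

- the hops between them are accepted;
- the stretches before the first and after the last have rounded sizes $a$ and $b$.

For $M=M'\,v\,M''$, enumerate which of the three parts contain selected joints, and the table entries used in $M'$ and $M''$. Rounded sizes add, and a part with no selected joint contributes as one piece. This computes $T_M$ in $O(\Lambda^4)$ operations.

At the root, take the best entry, or the empty set if its single hop is accepted. Backtracking gives a marked program with $O(\Lambda^2)$ versions of each module. ∎

## 5. Arbitrary Computation Graph (ACG)

### 5.1 Module Types

We apply the division of [6] to the module bodies. Call a body *prime* if it has at least two inner vertices, no parallel edges, no source–target edge, and no segment other than its whole interior.

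A body with at least three edges that is not prime has a proper part that can be made into a new module. This part is a pair of parallel edges, everything except a source–target edge, or the edges meeting a smaller segment. Each extraction preserves the sum of (number of edges $-\,1$) over the bodies, so the process ends in polynomial time. Every module is then one of:

- a single operation;
- **Linear**, two modules in series;
- **Branch**, two modules in parallel;
- **Complicate**, a prime body whose edges are modules.

Call the modules that are not Linear *blocks*. Let $w(M)$ be the total inner size of the unrolling of $M$. Expanding a Linear module until only blocks remain gives a chain, whose function we denote by $F_M$.

No block has a *splitting vertex*, meaning an inner vertex on all source–target paths. This is immediate for operations and Branch modules. For a Complicate module, a splitting vertex in the unrolling would give one in the body. Removing it would leave a segment smaller than the whole interior.

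### 5.2 Recursion over Modules

Let $f_M(C)$ be the least GC size of a plan of $M$ whose segments have size at most $C$. The next lemma is the recursion of [6] in the form we need.

**Lemma 5.** *An operation has $f_M=0$, and a Branch module has $f_M=f_{M'}+f_{M''}$. A Complicate module has $f_M(C)=0$ if $w(M)\le C$, and otherwise*

$$f_M(C)=l(\text{inner vertices of the body})+\sum_{\text{body edges }e}f_{M_e}(C).$$

*A Linear module has*

$$f_M(C)=F_M(C)+\sum_{\text{blocks }A\text{ of its chain}}f_A(C).\tag{7}$$

*Proof.* If both terminals of a module occurrence are stored, its plan can be chosen independently of the rest. This settles operations and Branch modules. Below we use that the out-neighbor of a segment is the first stored vertex on every path from the segment to the target.

Let $M$ be Complicate, and suppose an inner body vertex is not stored. Let $K$ be its segment, $v$ the out-neighbor of $K$, and $D$ the set of body vertices in $K$. The set $D$ is connected in the body.

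For each body edge leaving $D$, the vertex $v$ lies inside that edge's module or at its head. Hence all these edges have the same head. Symmetrically, all edges entering $D$ have the same tail. So $D$ is a segment of the body and must be its whole interior.

At least two body edges enter the target, since there is no splitting vertex. Thus $v$ is the target, and symmetrically the in-neighbor of $K$ is the source. The interior of the unrolling is connected, so the plan is empty. Every nonempty plan therefore stores all body vertices, which gives the formula.

Let $M$ be Linear, and suppose a block $A$ has an inner GC while its source is not stored. Some path from that source passes through the GC. The out-neighbor of the source's segment is therefore inside $A$. It lies on every path through $A$, a contradiction. The same argument applies to the target of $A$.

Consequently, a hop over one block admits any plan of that block. A hop over several blocks encloses a single segment. If its gap is at most $C$, each of those blocks has $f_A(C)=0$. This proves (7). ∎

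The sum in (7) is computed without unrolling, by adding its values for the two halves of a Linear module. Only the functions $F_M$ require further work.

### 5.3 ACG Solvers

*Proof of Theorem 1.* Put each cell into the form of Section 5.1. The network is then a $k$-stage chain of explicit blocks.

For an explicit block $A$, Lemma 5 and shortest paths compute $f_A(C)$ in polynomial time. This function changes only at sizes of segments of $A$. There are polynomially many segments, since each is a component left after deleting two vertices.

The range from zero to the total size thus splits into polynomially many intervals on which the sum in (7) is constant. Run Algorithm 1 on each interval, add that constant, and keep the best result. Blocks larger than the resulting $C$ have both terminals selected and receive their own optimal plans. ∎

*Proof of Theorem 2.* Hardness is Proposition 2. For membership, the choices in Algorithm 1 and the values of its variables form a certificate. Its length and verification time are polynomial even when $k$ is unbounded. ∎

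*Proof of Theorem 3.* Hardness is Proposition 3. For membership, guess $C$. For each Linear module, guess allowed hops one at a time, keeping only the current joint and the accumulated cost. Joint indices have polynomially many bits, and sizes and gaps are computed by descending through the program.

This certifies upper bounds on all $F_M(C)$, from which Lemma 5 bounds the total cost. The problem is therefore in nondeterministic polynomial space, which equals PSPACE by Savitch's theorem. ∎

**Algorithm 2: Approximate Solver for Programs**

**Input:** a program and $\varepsilon$, with $1/\varepsilon$ an integer.
**Output:** a marked program.

1. Put the modules into the form of Section 5.1.
2. Let $C$ run through $1,1+\varepsilon,(1+\varepsilon)^2,\dots$, up to the first value that is at least the total size.
3. For each $C$, evaluate Lemma 5 with $F_M(C)$ replaced by the value from Proposition 4. Call the results $\tilde f_M(C)$.
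4. Return the plan for the $C$ minimizing $(1+\varepsilon)C+\tilde f_M(C)$ at the last module.

*Proof of Theorem 4.* By induction, $\tilde f_M(C)\le f_M(C)$. Also by induction, $M$ has a plan with GC size at most $\tilde f_M(C)$ and segments of size at most $(1+\varepsilon)C$. For a Linear module, take the joints from Proposition 4. A block larger than $(1+\varepsilon)C$ has both terminals selected and receives its own plan, while the other blocks receive no inner GCs. The remaining module types follow Lemma 5 directly.

If there are inner vertices, some optimal plan has largest segment $C^*\ge1$, because the empty plan costs no more than storing everything. The algorithm tries some $C\in[C^*,(1+\varepsilon)C^*]$. Its output therefore costs at most

$$f_M(C^*)+(1+\varepsilon)^2C^*\le(1+\varepsilon)^2\,\mathrm{OPT}.$$

The total size has polynomially many bits, so polynomially many thresholds are tried. Rescaling $\varepsilon$ completes the proof. ∎

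## 6. Conclusion

Optimal GC search does not need to unroll a network built from a fixed number of repeated stages. Exact search becomes NP-complete with many stages and PSPACE-complete with nested modules. Both obstacles lie in the Linear nodes of the division tree, and both disappear when a factor $1+\varepsilon$ in memory is allowed.

These are worst-case results, and we have not implemented the solvers. Two questions remain open: whether the exponent in Theorem 1 can be made independent of $k$, and whether Theorem 3 holds when tensor sizes are bounded by a constant.
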